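\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{pathology}{Pathology}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\infn}[1]{\|#1\|_\infty}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Policy Gradient for Undiscounted Total-Reward MDPs\\ via a Minimum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods converge on finite Markov decision processes (MDPs) without
discounting, provided that total rewards are finite. Lee and Ryu proved this by showing that
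all positive policies have the same transient states and then rebuilding the discounted theory
on those states. In this paper, we give a shorter proof based on two observations: (i) a
gradient step changes the policy only at states where it gains, so a minimum principle shows
that no value decreases, and (ii) a projected step gains, up to a quadratic term, at least as
much as a partial step toward the policy we compare with. Only the Markov chain of that one
policy is analyzed. No smoothness estimate or optimization theorem is used. The proof also shows
that projected policy gradient tolerates every constant step size and need not be kept away
from the boundary of the simplex.
\end{abstract}

\section{Introduction}

The convergence theory of policy gradient methods \citep{sutton,kakade} rests on policy
improvement: a policy that looks at least as good for one step is at least as good overall.
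With a discount factor, this follows from contraction. Without one it is false, since the new
policy may postpone a reward forever.

\citet{leeryu} overcame this difficulty by confining the algorithms to policies that give every
action positive probability. Their main result is that projected policy gradient (PPG) and
natural policy gradient (NPG) then converge at rate $O(1/k)$, and that NPG converges linearly
with growing step sizes (their Theorems 5.2, 6.2 and 6.4).

\paragraph{Contribution.}
We prove these three theorems, and the gradient formula that defines the algorithms, from two
short lemmas. The only outside input to the bounds is the textbook description of recurrent
states in Fact~\ref{fact}. The table shows what is removed.

\begin{center}
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\toprule
\citet{leeryu} & This paper\\
\midrule
Invariance of the transient class, and a performance difference formula for each iterate
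& A look at the states where the value difference is smallest (Lemma~\ref{lem:min})\\[3pt]
Perturbation of the spectral radius, and differentiation of a matrix inverse
& One fixed inverse (Theorem~\ref{thm:pg})\\[3pt]
Smoothness, gradient domination, gradient-mapping domination, and two cited theorems on
proximal gradient methods
& One test point in the definition of the projection (Theorem~\ref{thm:ppg})\\[3pt]
Mirror descent with Legendre functions, and an auxiliary initial distribution
& The logarithm of the update (Lemma~\ref{lem:npg})\\
\bottomrule
\end{tabular}
\end{center}

No hypothesis is added, and the PPG constant improves from $256$ to $8$. One symbol in their
Theorem~6.2 is left undefined, and the statement is false under one reading of it;
Section~\ref{sec:const} explains this and recovers the bound under the valid reading. We do not
treat their extension to sampled $Q$-functions.

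\subsection{Related works}

\paragraph{Undiscounted MDPs.}
The setting, the transient visitation measure and the gradient formula are due to
\citet{leeryu}, whose proof is the only one we know at this generality. Our
Lemma~\ref{lem:cmp} is a version of their transient form of the performance difference lemma of
\citet{kl}. \citet{leeryu2} carry the invariance argument and the restriction to positive
policies over to multichain average-reward MDPs. \citet{nanda} analyze NPG through Bellman
operators and cover stochastic shortest path problems in which these operators contract in a
weighted norm, which excludes the example of Section~\ref{sec:trouble}. The idea behind
Lemma~\ref{lem:min} is classical in policy iteration, where one keeps the current action in
case of a tie \citep{howard,puterman}, and in strategy improvement for reachability games
\citep{cah}. Our observation is that gradient steps obey this rule automatically.

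\paragraph{Policy gradient methods.}
For discounted MDPs, \citet{agarwal}, \citet{zhang} and \citet{xiao} analyze PPG through
smoothness. The closest work to Section~\ref{sec:ppg} is \citet{liu}, who dispense with
smoothness and allow any step size. They compute the improvement at each state from the explicit
formula for the simplex projection. We use a test point instead. Testing a proximal step against
a segment toward the optimum is a familiar device \citep{nesterov}, used in occupancy space by
\citet{zhang}, and it leads to the usual Frank--Wolfe recursion \citep{jaggi}. Here the position
on the segment depends on the state. For NPG, the logarithmic telescoping is that of
\citet{agarwal}, the potential for the linear rate is that of \citet{xiao}, and the discounted
form of the inequality in Lemma~\ref{lem:min} is used in a similar way by \citet{johnson}. We
claim no novelty for those computations.

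\section{Undiscounted total-reward MDPs}

Consider finite sets of states $\cS$ and actions $\cA$, a transition kernel $P$, rewards
$|r(s,a)|\le R$ with $R>0$, and an initial distribution $\mu$. Let $\Pi$ be the set of
stationary policies and $\Pi_+$ the subset with $\pi(a\,|\,s)>0$ for all $s,a$. The following
assumption, which is that of \citet{leeryu}, is in force throughout.

\begin{assumption}[Finite total reward]\label{ass}
$\E_\pi\big[\sum_{n\ge0}|r(s_n,a_n)|\;\big|\;s_0=s\big]<\infty$ for all $\pi\in\Pi$ and
$s\in\cS$.
\end{assumption}

\paragraph{Values and advantages.}
Let $V^\pi(s)$ be the expected total reward from $s$, and put $Q^\pi=r+PV^\pi$ and
$V^\pi_\mu=\ip{\mu}{V^\pi}$. We write $\pi(s)$ and $Q^\pi(s)$ for the vectors
$\pi(\cdot\,|\,s)$ and $Q^\pi(s,\cdot)$. Inequalities between vectors are entrywise. A policy
$\pi^\star$ is optimal if $V^\star:=V^{\pi^\star}\ge V^\pi$ for all $\pi\in\Pi$. We also put
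$V^\star_{+,\mu}=\sup_{\pi\in\Pi_+}V^\pi_\mu$.

Let $P^\pi$ and $r^\pi$ be the transition matrix and mean reward under $\pi$, so that
$V^\pi=r^\pi+P^\pi V^\pi$. The \emph{advantage} of $\pi$ over $\sigma$ is the vector
\[
A^{\pi,\sigma}(s)=\ip{Q^\sigma(s)}{\pi(s)-\sigma(s)}=(r^\pi+P^\pi V^\sigma-V^\sigma)(s).
\]
Substituting $r^\pi=V^\pi-P^\pi V^\pi$ gives
\begin{equation}\label{eq:bell}
e=A^{\pi,\sigma}+P^\pi e,\qquad\text{where } e=V^\pi-V^\sigma .
\end{equation}

\paragraph{Transient visitation measure.}
The algorithms and their bounds are expressed through visits to transient states.

\begin{fact}[{\citealp[Chapter 1]{norris}}]\label{fact}
Consider a finite Markov chain with matrix $P^\pi$. If $s$ is recurrent, then
$\sum_n(P^\pi)^n(s,s)=\infty$ and every state reachable from $s$ is recurrent. If $s$ is
transient, then $\sum_n(P^\pi)^n(s',s)<\infty$ for every $s'$.
\end{fact}

Let $T^\pi$ be $P^\pi$ with the rows and columns of its recurrent states set to zero. By
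Fact~\ref{fact}, the series $G^\pi=\sum_{n\ge0}(T^\pi)^n$ converges, so
$G^\pi=(I-T^\pi)^{-1}$. Define
\[
(\delta^\pi_\mu)^\top=\mu^\top G^\pi,\qquad C_\pi=\infn{G^\pi},\qquad
\vartheta^\pi_\mu=\infn{\delta^\pi_\mu/\mu},
\]
the last for $\mu$ with full support. From the series, $\delta^\pi_\mu\ge\mu$,
$\vartheta^\pi_\mu\ge1$ and $1\le\|\delta^\pi_\mu\|_1\le C_\pi$.

\section{Troubles with ties}\label{sec:trouble}

Since $I-P^\pi$ is singular, equation \eqref{eq:bell} does not determine $e$ from the advantage.
The following example is a piece of Figure~1 of \citet{leeryu}. At a state $s$, the agent can
\emph{wait} with reward $0$, or \emph{exit} with reward $c$ to an absorbing state that has no
rewards. Let $\sigma$ exit and $\pi$ wait. Both actions have $Q^\sigma$-value $c$, so
$A^{\pi,\sigma}=0$, whereas $e(s)=-c$.

\begin{pathology}[$c=1$]
An update with nonnegative advantage can lower the value.
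\end{pathology}

\begin{pathology}[$c=-1$]
A strictly better policy can have zero advantage.
\end{pathology}

The first pathology concerns consecutive iterates, and the second concerns the policy with which
they are compared. We treat them separately.

\section{A minimum principle for policy gradients}\label{sec:min}

In this section, we state one lemma for each pathology and deduce the gradient formula. The
proofs are in Appendix~\ref{app:min}.

\subsection{Improvement}

In the first pathology, the policy changed at a state where it gained nothing. Forbidding this
is enough, even for policies outside $\Pi_+$.

\begin{lemma}[Minimum principle]\label{lem:min}
Let $\pi,\sigma\in\Pi$, and suppose that $A^{\pi,\sigma}(s)>0$ whenever $\pi(s)\ne\sigma(s)$.
Then
\[
0\le A^{\pi,\sigma}\le V^\pi-V^\sigma .
\]
\end{lemma}

The reason is that, on the set where $V^\pi-V^\sigma$ is smallest, the two policies must agree
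and cannot leave. The smallest value is therefore zero.

\subsection{Comparison}

Call $\pi$ a \emph{comparator} if $\pi\in\Pi_+$, or if the rewards are nonnegative and $\pi$ is
optimal. These are the two cases considered by \citet{leeryu}.

\begin{lemma}[Performance difference]\label{lem:cmp}
If $\pi$ is a comparator, then $V^\pi=G^\pi r^\pi$, and
$V^\pi-V^\sigma=G^\pi A^{\pi,\sigma}$ for every $\sigma\in\Pi$.
\end{lemma}

Keeping $\pi$ fixed and letting $\sigma$ approach it gives their Theorem~4.7.

\begin{theorem}[Policy gradient]\label{thm:pg}
If $\theta\mapsto\pi_\theta$ is differentiable and $\pi_\theta\in\Pi_+$, then
\[
\nabla_\theta V^{\pi_\theta}_\mu
=\sum_{s}\delta^{\pi_\theta}_\mu(s)\sum_aQ^{\pi_\theta}(s,a)\nabla_\theta\pi_\theta(a\,|\,s)
=\sum_{s}\delta^{\pi_\theta}_\mu(s)\,
\E_{a\sim\pi_\theta(s)}\big[Q^{\pi_\theta}(s,a)\nabla_\theta\log\pi_\theta(a\,|\,s)\big].
\]
\end{theorem}

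\subsection{Using the two lemmas}

From now on, $\mu$ has full support. Given iterates $\pi_0,\pi_1,\dots$ and a comparator $\pi$,
abbreviate
\[
\delta=\delta^\pi_\mu,\qquad \vartheta=\vartheta^\pi_\mu,\qquad
U_k=V^\pi_\mu-V^{\pi_k}_\mu,\qquad g_k=A^{\pi_{k+1},\pi_k},\qquad h_k=A^{\pi,\pi_k}.
\]
For both algorithms we will see that $g_k(s)>0$ whenever $\pi_{k+1}(s)\ne\pi_k(s)$. The two
lemmas then read
\begin{equation}\label{eq:two}
0\le g_k\le V^{\pi_{k+1}}-V^{\pi_k},\qquad U_k=\ip{\delta}{h_k}.
\end{equation}
It remains to compare $h_k(s)$ with $g_k(s)$, which is a question about a single simplex. The
gap $U_k$ may be negative, and none of our bounds assumes otherwise.

\section{Convergence of projected policy gradient}\label{sec:ppg}

For $0\le\alpha\le1/|\cA|$, let $\Pi_\alpha$ be the set of policies with
$\pi(a\,|\,s)\ge\alpha$ for all $s,a$. PPG is the iteration
\[
\pi_{k+1}=\mathbf{proj}_{\Pi_\alpha}\big(\pi_k+\eta\nabla V^{\pi_k}_\mu\big),
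\qquad \nabla V^{\sigma}_\mu(s,a)=\delta^\sigma_\mu(s)\,Q^\sigma(s,a),
\]
with the Euclidean projection. On $\Pi_+$, the second formula is Theorem~\ref{thm:pg} for the
direct parameterization. Outside $\Pi_+$, which matters only for $\alpha=0$, the value need not
be differentiable, and we take the formula as the definition of the search direction.

\begin{theorem}\label{thm:ppg}
Let $\eta>0$ and $\pi_0\in\Pi_\alpha$. The values $V^{\pi_k}$ of PPG are nondecreasing, and for
every comparator $\pi\in\Pi_\alpha$ and every $k\ge0$,
\[
V^\pi_\mu-V^{\pi_k}_\mu\le
\frac{\max\{\,4|\cS|\vartheta^2/\eta,\ 2\vartheta\,(V^\pi_\mu-V^{\pi_0}_\mu)\,\}}{k+2\vartheta}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:ppg}, compares the projected step with a move toward $\pi(s)$ by
a fraction proportional to $\delta(s)/\mu(s)$. This choice converts the weights $\mu$, which
measure progress, into the weights $\delta$, which measure the gap.

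\begin{corollary}\label{cor:ppg}
Let $\alpha>0$, $\pi,\pi_0\in\Pi_\alpha$ and $C\ge\max\{C_\pi,C_{\pi_0}\}$. With
$\eta=1/(2RC^2(C+1)|\cA|)$, for all $k\ge1$,
\[
V^\pi_\mu-V^{\pi_k}_\mu\le\frac{8R|\cS||\cA|C^2(C+1)}{k}
\left\|\frac{\delta^\pi_\mu}{\mu}\right\|_\infty^2 .
\]
\end{corollary}

Theorem~5.2 of \citet{leeryu} is the case where $\pi$ is the best policy in $\Pi_\alpha$ and $C$
is their constant $C_\alpha=\max_{\sigma\in\Pi_\alpha}C_\sigma$, with $256$ in place of $8$.

Their analysis needs $\alpha>0$ and so does not reach exact optimality. Theorem~\ref{thm:ppg}
allows $\alpha=0$. It then gives $\lim_kV^{\pi_k}_\mu\ge V^\star_{+,\mu}$ from any initial
policy. For nonnegative rewards, comparing with an optimal policy gives
$V^\star_\mu-V^{\pi_k}_\mu=O(1/k)$.

\section{Convergence of natural policy gradient}\label{sec:npg}

For the softmax policy $\pi_\theta(a\,|\,s)\propto\exp(\theta_{s,a})$, NPG with step sizes
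$\eta_k>0$ is
$\theta^{k+1}=\theta^k+\eta_kF(\theta^k)^\dagger\nabla_\theta V^{\pi_k}_\mu$. Here
$\pi_k=\pi_{\theta^k}\in\Pi_+$, the dagger is the pseudoinverse, and
\[
F(\theta)=\sum_s\delta^{\pi_\theta}_\mu(s)\,\E_{a\sim\pi_\theta(s)}
\big[\nabla_\theta\log\pi_\theta(a\,|\,s)\,\nabla_\theta\log\pi_\theta(a\,|\,s)^\top\big].
\]
As in the discounted case, this amounts to
\begin{equation}\label{eq:mw}
\pi_{k+1}(a\,|\,s)\propto\pi_k(a\,|\,s)\exp\big(\eta_kQ^{\pi_k}(s,a)\big).
\end{equation}
Appendix~\ref{app:npg} verifies \eqref{eq:mw} and proves the results of this section. Fix any
$\pi_0\in\Pi_+$ and any comparator $\pi$, and let
\[
K_k=\KL_\delta(\pi,\pi_k)=\sum_s\delta(s)\,\KL\big(\pi(s),\pi_k(s)\big)\in[0,\infty),
\qquad \KL(p,q)=\sum_ap_a\log\frac{p_a}{q_a}.
\]
Both rates come from one inequality.

\begin{lemma}\label{lem:npg}
The NPG iterates satisfy $V^{\pi_{k+1}}\ge V^{\pi_k}$ and
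\begin{equation}\label{eq:step}
U_k-\frac{K_k-K_{k+1}}{\eta_k}\;\le\;\ip{\delta}{V^{\pi_{k+1}}-V^{\pi_k}}
\;\le\;\vartheta\,(U_k-U_{k+1}).
\end{equation}
\end{lemma}

\subsection{Sublinear rate with a constant step size}\label{sec:const}

Let $V^\star_+(s)=\sup_{\sigma\in\Pi_+}V^\sigma(s)$ and
$\overline V=\sup_{\sigma\in\Pi_+}\infn{V^\sigma}$.

\begin{theorem}\label{thm:sub}
If $\eta_k=\eta$, then for all $k\ge0$,
\[
V^\pi_\mu-V^{\pi_k}_\mu\le\frac1{k+1}
\left(\frac{\KL_\delta(\pi,\pi_0)}{\eta}+C_\pi\infn{V^\star_+-V^{\pi_0}}\right).
\]
The norm on the right is at most $\infn{V^\star_+}+\infn{V^{\pi_0}}\le2\overline V$. For
nonnegative rewards, it is at most $\infn{V^\star_+}\le\infn{V^\star}$.
\end{theorem}

The nonnegative case with $\pi=\pi^\star$ is Corollary~6.3 of \citet{leeryu}. Their Theorem~6.2
has the last term $2C_\pi\infn{V^\star_+}$, where $\infn{V^\star_+}$ is not defined. If it means
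$\overline V$, their theorem follows from ours. If it means the norm of the entrywise supremum,
their theorem follows whenever $\infn{V^{\pi_0}}\le\infn{V^\star_+}$, but it is false in general
(Appendix~\ref{app:ex}). The sum $\infn{V^\star_+}+\infn{V^{\pi_0}}$ is also what appears at the
end of their proof.

\subsection{Linear rate with growing step sizes}

\begin{theorem}\label{thm:lin}
If $(\vartheta-1)\eta_{k+1}\ge\vartheta\eta_k>0$ for all $k$, then for all $k\ge0$,
\[
V^\pi_\mu-V^{\pi_k}_\mu\le\Big(1-\frac1\vartheta\Big)^k
\left(V^\pi_\mu-V^{\pi_0}_\mu+\frac{\KL_\delta(\pi,\pi_0)}{\eta_0(\vartheta-1)}\right).
\]
\end{theorem}

The two kinds of comparator give the bounds of their Theorem~6.4 and Corollary~6.5. Their
Theorems 6.2 and 6.4 also assert convergence to $V^\star_{+,\mu}$. The step size condition
above is tied to one comparator, so we prove this separately, in a form that covers both
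schedules.

\begin{corollary}\label{cor:lim}
If $\sum_k\eta_k=\infty$, then $V^{\pi_k}_\mu\to V^\star_{+,\mu}$. For nonnegative rewards, the
limit equals $V^{\pi^\star}_\mu$ for any optimal policy $\pi^\star$.
\end{corollary}

\section{Conclusion}

Policy gradient steps improve an undiscounted value because they do not move on ties. Once this
is isolated as a minimum principle, nothing about the chains of the iterates is needed beyond
the trivial bound $\delta^{\pi_k}_\mu\ge\mu$. Transience enters once, for the comparator, and
each rate follows from an inequality on one simplex. The minimum principle does use exact
$Q$-values, since an estimation error can break a tie. Whether a sampled version of PPG can also
work on the whole simplex is a natural next question.

\appendix

\section{Proofs for Section~\ref{sec:min}}\label{app:min}

\subsection{Proof of Lemma~\ref{lem:min}}
\begin{proof}
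The vector $A=A^{\pi,\sigma}$ vanishes where the policies agree, so $A\ge0$. Let $m$ be the
minimum of $e=V^\pi-V^\sigma$, and let $M$ be the set of states that attain it. For $s\in M$,
equation \eqref{eq:bell} gives
\[
m=A(s)+(P^\pi e)(s)\ge0+m .
\]
Equality forces $A(s)=0$, hence $\pi(s)=\sigma(s)$, and it forces $P^\pi(s,\cdot)$ to be
supported on $M$. So the two policies agree on $M$ and never leave it. They have the same value
there, which means $m=0$. Thus $e\ge0$ and $e=A+P^\pi e\ge A$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cmp}}
\begin{proof}
Let $s$ be recurrent under $\pi$, and put $c_j=\E_\pi[\,|r(s_j,a_j)|\mid s_0=s]$. The Markov
property gives $c_{n+j}\ge(P^\pi)^n(s,s)\,c_j$. Summed over $n$, the left side is finite by
Assumption~\ref{ass}, while $\sum_n(P^\pi)^n(s,s)=\infty$. Hence $c_j=0$ for all $j$: started at
$s$, the policy $\pi$ collects only zero rewards. In particular $V^\pi(s)=0$.

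Also $V^\sigma(s)=0$. If $\pi\in\Pi_+$, this is because every finite trajectory possible under
$\sigma$ is possible under $\pi$. In the other case, it is because $0\le V^\sigma\le V^\pi$.

Recurrent states lead only to recurrent states, so $P^\pi f=T^\pi f$ for every $f$ that vanishes
on them. Taking $f=V^\pi$ gives $(I-T^\pi)V^\pi=r^\pi$. Taking $f=e$ in \eqref{eq:bell} gives
$(I-T^\pi)e=A^{\pi,\sigma}$. Multiply both by $G^\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pg}}
\begin{proof}
Put $\pi=\pi_\theta$, $\sigma=\pi_{\theta+u}$,
$\epsilon=\max_s\|\sigma(s)-\pi(s)\|_1=O(\|u\|)$ and $x=\infn{V^\sigma-V^\pi}$. Since
$\infn{Q^\sigma-Q^\pi}\le x$, Lemma~\ref{lem:cmp} gives
$x\le C_\pi\epsilon\,(\infn{Q^\pi}+x)$. So $x=O(\|u\|)$ as $u\to0$. By the same lemma,
\[
V^\sigma_\mu-V^\pi_\mu=\sum_s\delta^\pi_\mu(s)\ip{Q^\sigma(s)}{\sigma(s)-\pi(s)}
=\sum_s\delta^\pi_\mu(s)\ip{Q^\pi(s)}{\sigma(s)-\pi(s)}+O(\|u\|^2).
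\]
Expanding $\sigma-\pi$ to first order in $u$ proves differentiability and the first formula. The
second follows from $\nabla_\theta\pi_\theta=\pi_\theta\nabla_\theta\log\pi_\theta$.
\end{proof}

\section{Proofs for Section~\ref{sec:ppg}}\label{app:ppg}

\subsection{Proof of Theorem~\ref{thm:ppg}}
\begin{proof}
Fix $s$, and put $q=\pi_k(s)$ and $\lambda=\eta\,\delta^{\pi_k}_\mu(s)\ge\eta\mu(s)>0$. The
projection acts on each state separately. Among probability vectors $p$ with entries at least
$\alpha$, the vector $\pi_{k+1}(s)$ is nearest to $q+\lambda Q^{\pi_k}(s)$, so it maximizes
\[
\phi(p)=\ip{Q^{\pi_k}(s)}{p-q}-\frac{\|p-q\|_2^2}{2\lambda}.
\]
Compare it with $p=q+t(\pi(s)-q)$ for $t\in[0,1]$. Since $\|\pi(s)-q\|_2^2\le2$,
\begin{equation}\label{eq:test}
g_k(s)-\frac{\|\pi_{k+1}(s)-q\|_2^2}{2\lambda}\;\ge\;t\,h_k(s)-\frac{t^2}{\eta\mu(s)} .
\end{equation}
The case $t=0$ shows that $g_k(s)>0$ whenever $\pi_{k+1}(s)\ne q$. So \eqref{eq:two} holds, and
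the values are nondecreasing.

Now let $0\le\tau\le1/\vartheta$ and take $t=\tau\delta(s)/\mu(s)\in[0,1]$. Drop the squared norm
in \eqref{eq:test}, multiply by $\mu(s)$, and sum over $s$. By \eqref{eq:two},
\[
U_k-U_{k+1}\ge\ip{\mu}{g_k}\ge\tau U_k-\frac{\tau^2|\cS|\vartheta^2}{\eta}.
\]
Let $B$ be the numerator in the theorem and $n=k+2\vartheta\ge2$. The claim $U_k\le B/n$ holds
for $k=0$. If it holds for $k$, then $\tau=2/n\le1/\vartheta$ gives
\[
U_{k+1}\le\Big(1-\frac2n\Big)\frac Bn+\frac B{n^2}=\frac{(n-1)B}{n^2}\le\frac B{n+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ppg}}
\begin{proof}
The first entry of the maximum in Theorem~\ref{thm:ppg} equals
$8R|\cS||\cA|C^2(C+1)\vartheta^2$. Both $\pi$ and $\pi_0$ lie in $\Pi_+$, so
Lemma~\ref{lem:cmp} bounds $\infn{V^\pi}$ and $\infn{V^{\pi_0}}$ by $RC$. The second entry is
therefore at most $4RC\vartheta$, which is smaller than the first because $C,\vartheta\ge1$.
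\end{proof}

\section{Proofs for Section~\ref{sec:npg}}\label{app:npg}

\subsection{Proof of the multiplicative form \eqref{eq:mw}}
\begin{proof}
For $w\in\mathbb R^{\cS\times\cA}$, the softmax policy satisfies
$\ip{\nabla_\theta\log\pi_\theta(a\,|\,s)}{w}=w(s,a)-\ip{\pi_\theta(s)}{w(s)}$. The vector
$\nabla_\theta\log\pi_\theta(a\,|\,s)$ has mean zero under $a\sim\pi_\theta(s)$, so
Theorem~\ref{thm:pg} says that $\nabla_\theta V^{\pi_\theta}_\mu=FQ^{\pi_\theta}$. Hence
$w=F^\dagger\nabla_\theta V^{\pi_\theta}_\mu-Q^{\pi_\theta}$ satisfies $Fw=0$, and
\[
0=w^\top Fw=\sum_s\delta^{\pi_\theta}_\mu(s)\operatorname{Var}_{a\sim\pi_\theta(s)}w(s,a).
\]
All weights are positive, so $w(s,a)$ does not depend on $a$. It cancels when the softmax is
normalized.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:npg}}
\begin{proof}
Fix $s$, and write $p,q,q'$ for $\pi(s),\pi_k(s),\pi_{k+1}(s)$. By \eqref{eq:mw}, the vectors
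$\eta_kQ^{\pi_k}(s)$ and $\log q'-\log q$ differ by a constant vector. Therefore
\[
\eta_kg_k(s)=\ip{\log q'-\log q}{q'-q}.
\]
The logarithm is strictly increasing, so this is positive unless $q'=q$. Thus \eqref{eq:two}
holds. Likewise,
\[
\eta_k\big(h_k(s)-g_k(s)\big)=\ip{\log q'-\log q}{p-q'}=\KL(p,q)-\KL(p,q')-\KL(q',q).
\]
Discard the last term, multiply by $\delta(s)/\eta_k$, sum over $s$, and apply \eqref{eq:two}.
This gives the first inequality of \eqref{eq:step}. The second holds because
$\delta\le\vartheta\mu$ and $V^{\pi_{k+1}}-V^{\pi_k}\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}
\begin{proof}
The sequence $U_k$ is nonincreasing, and the first inequality of \eqref{eq:step} telescopes:
\[
(k+1)U_k\le\sum_{i=0}^kU_i\le\frac{K_0}{\eta}+\ip{\delta}{V^{\pi_{k+1}}-V^{\pi_0}}
\le\frac{K_0}{\eta}+C_\pi\infn{V^\star_+-V^{\pi_0}} .
\]
The last step uses $V^{\pi_{k+1}}\le V^\star_+$ and $\|\delta\|_1\le C_\pi$. The bounds on the
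norm follow from the triangle inequality and, for nonnegative rewards, from
$0\le V^{\pi_0}\le V^\star_+\le V^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}
\begin{proof}
The step size condition forces $\vartheta>1$. Put $\Phi_k=U_k+K_k/((\vartheta-1)\eta_k)$. That
condition, followed by the outer inequality of \eqref{eq:step} divided by $\vartheta$, gives
\[
\Phi_{k+1}\le U_{k+1}+\frac{K_{k+1}}{\vartheta\eta_k}
\le\Big(1-\frac1\vartheta\Big)U_k+\frac{K_k}{\vartheta\eta_k}
=\Big(1-\frac1\vartheta\Big)\Phi_k .
\]
Hence $U_k\le\Phi_k\le(1-1/\vartheta)^k\Phi_0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lim}}
\begin{proof}
Suppose that, for some comparator, the nonincreasing sequence $U_k$ has a limit $c>0$. Then
$U_k-U_{k+1}\to0$, and \eqref{eq:step} gives $K_k-K_{k+1}\ge c\eta_k/2$ for large $k$. This
contradicts $K_k\ge0$. So $\lim_kV^{\pi_k}_\mu\ge V^\pi_\mu$ for every comparator $\pi$. Both
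claims follow, since $\pi_k\in\Pi_+$.
\end{proof}

\subsection{The dependence on $V^{\pi_0}$ in Theorem~\ref{thm:sub}}\label{app:ex}

We show that $\infn{V^\star_+-V^{\pi_0}}$ cannot be replaced by $2\infn{V^\star_+}$ when
$V^\star_+$ is the entrywise supremum. Take a state $s$ with two actions $a,b$ of rewards $0,-1$,
both leading to an absorbing state that has no rewards. Then $V^\star_+=0$ and $\delta=\mu$.

Let $\eta=10$ and $\pi_0(b\,|\,s)/\pi_0(a\,|\,s)=9\exp(10)$, so that $\pi_1(b\,|\,s)=0.9$. Let
$\pi(b\,|\,s)=0.1$, with $\pi=\pi_0$ at the absorbing state. Then
$V^\pi_\mu-V^{\pi_1}_\mu=0.8\,\mu(s)$. But
$\KL(\pi(s),\pi_0(s))\le\log(1+9\exp(10))<13$, so the modified bound at $k=1$ would be less than
$0.65\,\mu(s)$.

\end{document}
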